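# Existence of Bounded Motions for an Undamped Extensible Cable in a Persistent Cross Wind of Arbitrary Strength

Claude

*Autonomous unpublished manuscript*

**Abstract.** A clamped cable moves in a three-dimensional exterior Navier-Stokes flow. Its cross sections translate in their own planes, and its tension increases with its elongation. It is heavier than the fluid and has no damping of its own. The wind is perpendicular to the line joining the supports.

For every persistent wind, for instance a non-zero constant one, and every initial state of finite energy, we construct a global weak solution. After a finite time, the energy of the cable and the local energy of the fluid stay below a constant which is independent of the initial state.

We also prove that periodic data admit a periodic weak solution, and that constant data admit a steady one. No smallness is required of the wind, the load or the displacement.

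**AMS Mathematics Subject Classification.** 74F10, 35Q30, 35B40, 35B10

**Key words.** fluid-structure interaction, free boundary, exterior domain, flow-induced oscillations, absorbing ball, weighted energy, periodic solutions

## 1 Introduction

We ask whether the wind can make a cable swing with larger and larger amplitude.

Murea and Maday [16] modeled an electric cable in the wind as a beam with translating cross sections, surrounded by an unbounded fluid. They considered steady Stokes flow and imposed the no-slip condition in the least squares sense. They left open whether it can be satisfied exactly.

We keep their geometry and treat the evolution problem, with the Navier-Stokes equations and the exact no-slip condition on the moving surface. We add to the beam equation the stretching term of Kirchhoff and Woinowsky-Krieger [17], which our proofs need. The cable is heavier than the fluid, and the wind is perpendicular to the span. The viscosity of the fluid is the only source of dissipation.

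The main result is Theorem 1. Suppose that the wind is persistent, which means that it carries the air away at a positive mean speed. Then every initial state of finite energy gives rise to a global weak solution along which the cable enters, and never leaves, a fixed ball of its energy space. This holds at every Reynolds number. Theorem 2 gives periodic and steady solutions for data of any size, and does not need persistence.

The earlier results that we know for a beam in a Navier-Stokes stream require small data, and the earlier absorbing balls for undamped structures in a stream concern linearized fluids in fixed domains. They are discussed at the end of Section 7.

There are three difficulties.

1. The wind is an infinite supply of energy, and the shape of the cable is not controlled a priori. We estimate the power of the wind one cross section at a time.
2. Viscosity does not act on the elastic energy. We recover this energy from a virial estimate, in which the fluid terms have order $3.8$ while the stretching term has order $4$.
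3. The total energy cannot be expected to stay bounded, because the wake keeps growing. We use an energy with a weight which travels with the wind and discounts the wake.

## 2 Notations

The cross section $S\subset\mathbb R^2$ is a bounded Lipschitz domain containing $0$, and $I=\,]0,L[$. We write $x=(x_1,y)$ with $y=(x_2,x_3)$. The ball and the disc of radius $r$ centered at the origin are $B_r\subset\mathbb R^3$ and $\mathbb D_r\subset\mathbb R^2$. We fix $\rho_0\ge L+1$ such that $\overline S+\mathbb D_1\subset\mathbb D_{\rho_0}$.

A vector $\xi\in\mathbb R^2$ is identified with $(0,\xi)$. A function $\psi:I\to\mathbb R^2$ is extended by zero and identified with the divergence-free field $(0,\psi(x_1))$. A prime stands for $\partial_1$ and a dot for $\partial_t$. The norm and scalar product of $L^2(I)$ are $\|\cdot\|$ and $(\cdot,\cdot)$.

For a displacement $u\in H^1_0(I)^2$, the cable and the fluid occupy
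$$\Omega^S_u=\{x;\ x_1\in I,\ y-u(x_1)\in S\},\qquad \Omega^F_u=\mathbb R^3\setminus\overline{\Omega^S_u}.$$
The lateral surface is $\Gamma_u$, and the ends form $\Sigma=\{0,L\}\times S$. The set $\Omega_u^F$ is connected, being homeomorphic to $\Omega^F_0$. It contains the two half-spaces $\Pi=\{x;\ x_1\notin[0,L]\}$.

We denote by $W_u$ the space of divergence-free fields $w\in L^2_{loc}(\mathbb R^3)^3$ such that
$$|w|_u=\|\nabla_yw\|_{L^2(\mathbb R^3)}+\|\nabla w\|_{L^2(\Omega^F_u)}+\|w\|_{L^6(\Pi)}<\infty .$$

## 3 Variational formulation for the coupled equations

The fluid has density one. The equations are
$$\begin{cases}
\partial_tv+v\cdot\nabla v-\nu\Delta v+\nabla p=0,\quad \operatorname{div}v=0&\text{in }\Omega^F_{u(t)},\\
v=\dot u\ \text{ on }\Gamma_{u(t)},\quad v=0\ \text{ on }\Sigma,\quad v\to U(t)&\text{at infinity},\\
m\ddot u+Du''''-(\beta+\kappa\|u'\|^2)u''=f+F&\text{in }I,\\
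u=u'=0&\text{on }\partial I.
\end{cases}\tag{3.1}$$
The force of the fluid is defined by $(F,\psi)=\int_{\Gamma_u}(\nu(\nabla v+\nabla v^t)n-pn)\cdot\psi$, where $n$ points into the fluid.

Throughout the paper we assume
$$\nu,D,\kappa>0,\quad\beta\ge0,\quad\mu:=m-|S|>0,\quad U\in W^{1,\infty}(\mathbb R;\mathbb R^2),\quad f\in L^\infty(\mathbb R;L^2(I)^2).\tag{3.2}$$
The wind is called *persistent* if there are $c_0>0$ and $c_1\ge0$ such that
$$\Big|\int_s^tU\Big|\ge c_0(t-s)-c_1,\qquad 0\le s\le t.\tag{3.3}$$
Examples are non-zero constant winds, periodic winds with non-zero mean, and gusty winds whose component in some fixed direction has a positive lower bound.

The *data* are $S$, $L$, the parameters and norms in (3.2), and $c_0,c_1$ when (3.3) is assumed. Unless otherwise indicated, the constants $C$ and those implied by $\lesssim$ and $\approx$ depend only on the data.

We set
$$a_S(u;\psi)=D(u'',\psi'')+(\beta+\kappa\|u'\|^2)(u',\psi'),\qquad P(u)=\tfrac D2\|u''\|^2+\tfrac\beta2\|u'\|^2+\tfrac\kappa4\|u'\|^4,$$
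so that $a_S(u;u)\ge2P(u)$. We extend $v$ by $\dot u$ in the cable and put $w=v-U$.

An *initial state* consists of $u_0\in H^2_0(I)^2$, $\xi_0\in L^2(I)^2$ and a divergence-free $w_0\in L^2(\mathbb R^3)^3$ with $U(0)+w_0=\xi_0$ in $\Omega^S_{u_0}$. Its size is
$$M_0=1+\|w_0\|_{L^2}^2+\|\xi_0\|^2+P(u_0).$$

A pair $\Phi\in C_c^\infty([0,\infty[\times\mathbb R^3)^3$, $\psi\in C_c^\infty([0,\infty[\times I)^2$ is *admissible* if $\operatorname{div}\Phi=0$ and $\Phi=\psi$ near the set $\{(t,x);\ x\in\overline{\Omega^S_{u(t)}}\}$.

**Definition.** The pair $(u,w)$ is a *weak solution* if the following conditions hold.

a) For every bounded time interval $J$, we have $u\in L^2(J;H^2_0)\cap H^1(J;L^2)$, $w\in L^2(J\times B_r)$ for all $r$, and $w(t)\in W_{u(t)}$ with $|w|_u\in L^2(J)$. In particular $u\in C(J;H^1_0)$.

b) The field $v=U+w$ equals $\dot u$ in $\Omega^S_u$, and its trace from $\Pi$ vanishes on $\Sigma$.

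c) For every admissible pair,
$$\begin{aligned}\int_0^\infty\Big[&-\int_{\mathbb R^3}w\cdot(\partial_t\Phi+v\cdot\nabla\Phi)+\nu\int_{\Omega^F_u}\nabla w:\nabla\Phi\\&-\mu(\dot u,\dot\psi)+a_S(u;\psi)-(f,\psi)\Big]dt=\int_{\mathbb R^3} w_0\cdot\Phi(0)+\mu(\xi_0,\psi(0)).\end{aligned}\tag{3.4}$$

For *$T$-periodic weak solutions*, time runs over $\mathbb R/T\mathbb Z$ and the right side of (3.4) is zero.

Since $\nabla_yw\in L^2(\mathbb R^3)$, condition b) contains the no-slip condition on $\Gamma_u$. One obtains (3.4) from (3.1) by integration by parts, using two facts. The integral of the acceleration over $\Omega^S_u$ supplies the missing mass $|S|$. The integral of $\nabla v^t:\nabla\Phi$ vanishes over $\mathbb R^3$ and over $\Omega_u^S$, hence over $\Omega^F_u$.

Every $\psi$ belongs to an admissible pair. Indeed, fix divergence-free fields $\theta^j\in C_c^\infty(\mathbb D_2)^2$, $j=2,3$, equal to the unit vector $e_j$ on $\mathbb D_1$. For large $\rho$ one may take for $\Phi$ the field
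$$\mathcal E_\rho\psi=\sum_{j=2,3}\psi_j(t,x_1)\,\theta^j(y/\rho).\tag{3.5}$$

## 4 Penalized formulation in the whole space

Let $0<\varepsilon<1$. We denote by $\overline w$ the convolution of $w$ with a standard mollifier supported in $B_{\varepsilon^2}$, and we put $V=U+\overline w$. Let $\sigma=\varepsilon$ in $\Omega^S_u$ and $\sigma=1$ elsewhere. We set
$$a_F(w,\Phi)=\nu\int_{\mathbb R^3}\big(\nabla_yw:\nabla_y\Phi+\sigma\,\partial_1w\cdot\partial_1\Phi\big),$$
$$\Lambda(\Phi,\psi)=\varepsilon^{-2}\int_{\Omega^S_u}(U+w-\dot u)\cdot(\Phi-\psi)+\varepsilon^{-2}\int_\Sigma(U+w)\cdot\Phi .$$
The penalized problem is to find $u$ and a divergence-free $w$ such that
$$\langle\partial_tw,\Phi\rangle+\int(\alpha w+V\cdot\nabla w)\cdot\Phi+a_F(w,\Phi)+\mu\langle\ddot u,\psi\rangle+a_S(u;\psi)+\Lambda(\Phi,\psi)=(f,\psi)\tag{4.1}$$
for all divergence-free $\Phi\in H^1(\mathbb R^3)^3$ and all $\psi\in H^2_0(I)^2$. We take $\alpha=0$ for the initial value problem and $\alpha=\varepsilon$ for the periodic problem.

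If a weight $\varphi\ge0$ has the constant value $\varphi_0$ on the cable, the corresponding dissipation is
$$\mathcal D[\varphi]=\nu\int\varphi\big(|\nabla_yw|^2+\sigma|\partial_1w|^2\big)+\frac{\varphi_0}{\varepsilon^{2}}\Big(\int_{\Omega^S_u}|U+w-\dot u|^2+\int_\Sigma|U+w|^2\Big).$$

**Proposition 1** *For $\alpha=0$, problem (4.1) has a solution on $[0,\infty[$ for every initial state. For $\alpha=\varepsilon$, it has a $T$-periodic solution if $U,f$ are $T$-periodic, and a steady one if they do not depend on time. On bounded time intervals, these solutions satisfy*
$$w\in C(L^2)\cap L^2(H^1),\quad\partial_tw\in L^2(H^{-1}),\quad u\in C(H^2_0)\cap C^1(L^2).$$

*Proof.* We use the Galerkin method with smooth compactly supported basis functions. The change of variable $y\mapsto y-u(x_1)$ shows that the resulting differential system is smooth in the unknowns. For small $\gamma>0$, the function
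$$H=\tfrac12\|w\|_{L^2}^2+\tfrac\mu2\|\dot u\|^2+P(u)+\gamma\mu(u,\dot u)$$
is convex and comparable to the sum of its first three terms. The test pair $(w,\dot u+\gamma u)$ gives
$$\begin{aligned}\dot H+\alpha\|w\|^2_{L^2}+\mathcal D[1]+\gamma a_S(u;u)={}&\gamma\mu\|\dot u\|^2+(f,\dot u+\gamma u)\\&+\varepsilon^{-2}\int_{\Omega_u^S}(U+w-\dot u)\cdot(U+\gamma u)+\varepsilon^{-2}\int_\Sigma(U+w)\cdot U.\end{aligned}$$
We have $\|\dot u\|^2\lesssim1+\|w\|_{L^2}^2+\mathcal D[1]$. If $\gamma$ is small in terms of $\varepsilon$, Young's inequality yields
$$\dot H+\tfrac12\mathcal D[1]+(\alpha-\tfrac\varepsilon2)\|w\|_{L^2}^2+\gamma P(u)\le C_\varepsilon .$$

For $\alpha=0$, Gronwall's lemma gives bounds on finite intervals.

For $\alpha=\varepsilon$, we get $\dot H+c_\varepsilon H\le C'_\varepsilon$. The compact convex set $\{H\le C'_\varepsilon/c_\varepsilon\}$ is invariant, and Brouwer's theorem gives a periodic solution. In the autonomous case, solutions whose periods tend to zero accumulate at a rest point.

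In all cases the approximations are bounded in $L^\infty(L^2)\cap L^2(H^1)$ and in $L^\infty(H^2_0)\cap W^{1,\infty}(L^2)$. By the usual compactness arguments, a subsequence of the velocities converges in $L^2_{loc}$ and the displacements converge in $C(C^1(\overline I))$. The characteristic functions of the cables then converge almost everywhere, and we can pass to the limit.

The regularity of $\partial_tw$ follows from the equation. Finally $\mu\ddot u+Du''''\in L^2(L^2)$. This gives the continuity of $(u,\dot u)$ and the energy equality for the beam [13, Chap. 3, §8]. □

The fluid equation in (4.1) can be written
$$\partial_tw+\alpha w+V\cdot\nabla w-\nu\Delta w+\nabla p=g,\qquad p=\Delta^{-1}\operatorname{div}g-\Delta^{-1}\partial_i\partial_j(\overline w_iw_j).\tag{4.2}$$
Here $\langle g,\Phi\rangle=\nu(1-\varepsilon)\int_{\Omega^S_u}\partial_1w\cdot\partial_1\Phi-\Lambda(\Phi,0)$. The distribution $g$ belongs to $L^2(H^{-1})$ and is supported in $\overline{\Omega^S_u}$, and $p\in L^2(L^2)$. We shall need no bound for $g$ uniform in $\varepsilon$.

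## 5 Estimates for large displacements of the cable

In this section $(u,w)$ is a solution given by Proposition 1. A radius $b\le\infty$ is called *large* at time $t$ if $b\ge4(\rho_0+\max_I|u(t)|)$. For such a radius we set
$$N_b^2=\mathcal D[\mathbf 1_{B_b}]+\|w\|^2_{L^6(B_b\cap\Pi)}.$$
The Sobolev inequality in a half-space gives $N_\infty^2\lesssim\mathcal D[1]$. We fix $\eta=1/100$.

The derivative $\partial_1w$ is not uniformly controlled in the cable. The following lemma replaces the Sobolev inequality there.

**Lemma 1** *Let $\rho\ge\rho_0+\max_I|u|$, $b\ge4\rho$, $N=N_b$ and $Z=\,]-1,L+1[\,\times\mathbb D_{2\rho}$. If the sections $x_1=\mathrm{const}$ of a measurable set $A\subset Z$ have area at most $s$, then*
$$\int_A|w|^2\lesssim s^{1-\eta}\rho^{2\eta}N^2.\tag{5.1}$$
*Moreover,*
$$\|\dot u\|\lesssim1+\rho^\eta N,\qquad\int_Z|w|^2\lesssim\big(\rho+\rho^{2\eta}\|u'\|\big)N^2,\tag{5.2}$$
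$$\|\overline w-w\|_{L^2(B_{3\rho})}\lesssim\varepsilon N,\qquad\int_{\Omega^S_u}|V_1||\partial_1w|\lesssim\varepsilon^{1/2}N^2.\tag{5.3}$$
*With $|w|_u$ in place of $N$, inequality (5.1) holds for all $u\in H^1_0(I)^2$ and $w\in W_u$.*

*Proof.* Let $O=\bigcup_{x_1\in[0,L]}(\overline S+u(x_1))$ be the shadow of the cable. It lies in $\mathbb D_\rho$. It also lies within distance $\rho_0$ of a curve of length $\lesssim\|u'\|$, so that $|O|\lesssim1+\|u'\|$.

The cylinder $]-1-\rho,-1[\,\times\mathbb D_{2\rho}$ lies in $B_b\cap\Pi$. By Hölder's inequality, the integral of $|w|^2$ over it is $\lesssim\rho^2N^2$. The one-dimensional trace inequality then gives $\int_{\mathbb D_{2\rho}}|w(-1,y)|^2dy\lesssim\rho N^2$. The lines parallel to the $x_1$-axis through points $y\notin O$ miss the cable. Integrating along them, we find
$$\int_{Z\cap\{y\notin O\}}|w|^2\lesssim\rho N^2.\tag{5.4}$$

In each section, the rescaled Sobolev-Poincaré inequality reads
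$$\|w\|^2_{L^{2/\eta}(\mathbb D_{2\rho})}\lesssim\rho^{2\eta}\Big(\|\nabla_yw\|^2_{L^2(\mathbb D_{2\rho})}+\rho^{-2}\|w\|^2_{L^2(\mathbb D_{2\rho}\setminus\mathbb D_\rho)}\Big).$$
Hölder's inequality, integration in $x_1$ and (5.4) give (5.1). Only the norms occurring in $|w|_u$ have been used.

We apply (5.1) to $\Omega_u^S$ and use the penalty term to obtain the first inequality in (5.2). For the second, we apply it to $]-1,L+1[\,\times O$ and add (5.4).

Finally, $\|\nabla w\|_{L^2(B_b)}\lesssim\varepsilon^{-1/2}N$ and $\|w_1\|_{L^2(\Omega^S_u)}\le\varepsilon N$. The mollifier has radius $\varepsilon^2$ and $V_1=\overline w_1$, so (5.3) follows. □

**Lemma 2** *For every $\delta>0$ there are a constant $C_\delta$ and divergence-free fields $\ell^j\in C_c^\infty(\mathbb D_{\rho_0})^2$, $j=2,3$, equal to $e_j$ on $S$, such that*
$$\big\||\ell^j|z\big\|_{L^2}\le\delta\|\nabla z\|_{L^2(\mathbb D_{\rho_0})}+C_\delta\|z\|_{L^2(S)},\qquad\forall z\in H^1(\mathbb D_{\rho_0}).$$

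*Proof.* Let $r$ be the distance to $S$. For small $\delta'$, take Hopf's cut-off $\theta$. It equals $1$ near $\overline S$, vanishes for $r>\delta'$, and satisfies $0\le\theta\le1$ and $|\nabla\theta|\le\delta'/r$ (see [10, §III.6]). We multiply the linear stream function of $e_j$ by $\theta$ and call $\ell^j$ the resulting field. Then $|\ell^j|\lesssim\delta'/r$ outside $S$. For small $\delta'$, Hardy's inequality gives $\||\ell^j|z\|_{L^2}\le\frac\delta2\|\nabla z\|_{L^2}$ whenever $z=0$ on $S$.

If there were no constant $C_\delta$, we could find $z_n$ with
$$1=\big\||\ell^j|z_n\big\|_{L^2}>\delta\|\nabla z_n\|_{L^2}+n\|z_n\|_{L^2(S)}.$$
A subsequence would converge weakly in $H^1$ and strongly in $L^2$. Its limit would vanish on $S$ and contradict the preceding inequality. □

We lift the wind section by section:
$$\ell(t,x)=\vartheta(x_1)\sum_{j=2,3}U_j(t)\,\ell^j\big(y-u(t,x_1)\big).$$
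Here $\vartheta\in C_c^\infty(]-1,L+1[)$, $0\le\vartheta\le1$ and $\vartheta=1$ on $[0,L]$. The field $\ell$ is divergence-free and equals $U$ on $\overline{\Omega^S_u}$. The power supplied by the wind and the load is
$$\mathcal H=\int(\partial_t\ell+V\cdot\nabla\ell)\cdot(w+\ell)-a_F(w,\ell)-\alpha\int w\cdot\ell+(f,\dot u).$$

**Lemma 3** *For every $\delta>0$ one can choose $\ell^j$, $\vartheta$, $\varepsilon_\delta$ and $C_\delta$, depending only on $\delta$ and the data, such that for $\varepsilon<\varepsilon_\delta$ and every large radius $b$,*
$$\mathcal H\le\delta N_b^2+C_\delta\big(1+P(u)^{1/2}\big).$$

*Proof.* We use Lemma 1 with $\rho=\rho_0+\max|u|\lesssim1+\|u'\|$. Constants $C_\ell$ may depend on $\ell^j$ and $\vartheta$. The sections of the support of $\ell$ have bounded area. Therefore
$$\|w\|_{L^2(\operatorname{supp}\ell)}+\|\dot u\|\lesssim(1+\|u'\|)(1+N),\qquad\|\nabla\ell\|_{L^2}\le C_\ell(1+\|u'\|).$$
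We also have
$$\partial_t\ell+V\cdot\nabla\ell=(V-\dot u)\cdot\nabla\ell+\vartheta\sum_j\dot U_j\,\ell^j(y-u),$$
and $V-\dot u$ is divergence-free. An integration by parts gives
$$\mathcal H\le-\int\big((V-\dot u)\cdot\nabla w\big)\cdot\ell+C_\ell(1+\|u'\|)(1+N).$$
By (5.3), the first term is at most
$$CN\big\||\ell|\,|U+w-\dot u|\big\|_{L^2}+C_\ell\,\varepsilon^{1/2}N^2.$$
For $x_1\in I$, we apply Lemma 2 with a parameter $\delta'$ to $U+w-\dot u$. On $\Pi$, where $\dot u=0$, we use Hölder's inequality. This gives
$$\big\||\ell|\,|U+w-\dot u|\big\|_{L^2}\le\big(C\delta'+C_\ell\,\varepsilon+\|\ell\|_{L^3(\Pi)}\big)N+C_\ell .$$
We choose $\delta'$ small, then the support of $\vartheta$ close to $[0,L]$, and then $\varepsilon_\delta$ small. Young's inequality and $\|u'\|^2\lesssim P(u)^{1/2}$ finish the proof. □

**Lemma 4** *On some time interval, let $\varphi(t,x)>0$ be smooth and bounded, with bounded derivatives. Suppose that $\varphi=\varphi_0(t)$ on $B_{b(t)}$ for a large radius $b(t)$. Set*
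$$E_S=\tfrac\mu2\|\dot u\|^2+P(u),\qquad E=\tfrac12\int\varphi|w+\ell|^2+\varphi_0E_S.$$
*Then $E$ is absolutely continuous and*
$$\dot E+\mathcal D[\varphi]\le\varphi_0\mathcal H+\dot\varphi_0E_S+\frac12\int|w+\ell|^2(\partial_t+U\cdot\nabla+\nu\Delta)\varphi+\int\Big(\frac{|w|^2}2\overline w+pw\Big)\cdot\nabla\varphi.\tag{5.5}$$

*Proof.* The field $w+\ell$ belongs to $L^2(H^1)\cap H^1(H^{-1})$. We test (4.2) with $\varphi(w+\ell)$ and add $\varphi_0$ times the energy equality of the beam. Since $\ell=U$ on the closed cable, the penalty terms add up to those in $\mathcal D[\varphi]$. On the support of $\nabla\varphi$ we have $\ell=0$ and $\sigma=1$, so the remaining integrations by parts are the usual ones. We drop the term $\alpha\int\varphi|w|^2$ from the left side. □

We now bound the elastic energy by the dissipation. For an integer $k$, let $P_k=\int_k^{k+1}P(u)\,dt$.

**Proposition 2** *Let $b$ be large at all times of $J=[k-1,k+2]$, and let*
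$$Y^2=1+\int_JN_b^2\,dt+\Big(\int_JP(u)\,dt\Big)^{1/2}.$$
*Then $P_k\lesssim Y^{3.8}$.*

*Proof.* I) Let $\rho=\rho_0+\max_{J\times I}|u|$ and $X=Y^{1/(1-\eta)}$. We first show that
$$\rho+\|\dot u\|_{L^2(J\times I)}\lesssim X,\qquad\max_J\|u'\|^2\lesssim X^3.\tag{5.6}$$
Each point of $J\times I$ lies in a nested sequence of subrectangles with sides $3\cdot2^{-4j}$ in time and $L2^{-3j}$ in space. By the Poincaré and Hölder inequalities, the means of $u$ over the rectangles of ranks $j$ and $j+1$ differ by at most
$$C2^{-j/2}\big(\|\dot u\|_{L^2(J\times I)}+\|u'\|_{L^4(J;L^2)}\big).$$
The mean over $J\times I$ is $\lesssim Y$. Summing over $j$ and using (5.2), we get $\rho+\|\dot u\|_{L^2(J\times I)}\lesssim\rho^\eta Y$. This proves the first inequality in (5.6). The second follows from $\frac d{dt}\|u'\|^2=-2(u'',\dot u)$ and $\|u''\|_{L^2(J\times I)}\lesssim Y^2$.

II) Fix a cut-off $\zeta(t)\ge0$, supported inside $J$ and equal to $1$ on $[k,k+1]$. We test (4.1) with $\psi=\zeta u$ and $\Phi=\mathcal E_\rho\psi$. Since $\Phi=\psi$ on the cable and $\Phi=0$ on $\Sigma$, the penalty term vanishes. The field $\Phi$ is supported in $Z$, and
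$$|\Phi|\lesssim X,\qquad\|\Phi\|_{H^1(J\times\mathbb R^3)}\lesssim\rho X\lesssim X^2.$$
By (5.2), (5.3) and (5.6),
$$\|w\|_{L^2(Z)}+\|\overline w\|_{L^2(Z)}\lesssim X^{3/4+\eta}N_b.$$

We integrate over $J$ and move one time derivative onto the test functions. The resulting terms are bounded as follows.

- The terms $\mu(\dot u,\dot\psi)$ and $(f,\psi)$ contribute $O(X^2)$.
- The terms $a_F(w,\Phi)$ and $\int(U\cdot\nabla w)\cdot\Phi$ contribute $O(X^3)$. Here we use $U_1=0$.
- The term $\int w\cdot(\partial_t\Phi-\alpha\Phi)$ contributes $O(X^{3/4+\eta}\cdot X\cdot X^2)$.
- The term $\int(\overline w\cdot\nabla w)\cdot\Phi$ contributes $O(X\cdot X^{3/4+\eta}\cdot X^2)$. Its part containing $\partial_1w$ in the cable is estimated by (5.3).

Hence $2P_k\le\int_J\zeta\,a_S(u;u)\lesssim X^{3.76}\le Y^{3.8}$. □

**Lemma 5** *Let $\omega_0,\dots,\omega_n>0$ satisfy $\frac12\le\omega_{k+1}/\omega_k\le2$, and let $\mathcal N(t)\ge0$. Suppose that for each $1\le k\le n-1$ there is a radius $b$, large on $[k-1,k+2]$, with $N_b^2\le\mathcal N$ on that interval. Then for every $\delta>0$,*
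$$\sum_{k=0}^n\omega_kP_k^{1/2}\le\sum_{k=0}^n\omega_k\Big(\delta\int_k^{k+1}\mathcal N\,dt+C_\delta\Big)+2\omega_0P_0^{1/2}+2\omega_nP_n^{1/2}.$$

*Proof.* For $1\le k\le n-1$, Proposition 2 gives $P_k^{1/2}\lesssim Y^{1.9}$. By Young's inequality,
$$P_k^{1/2}\le\delta'\sum_{|j-k|\le1}\Big(\int_j^{j+1}\mathcal N\,dt+P_j^{1/2}\Big)+C_{\delta'}.$$
We multiply by $\omega_k$, sum, and take $\delta'=\min(1,\delta)/10$. □

## 6 Energy estimate with a weight carried by the wind

We shall use the following known fact [9, Lemma 2]: for $1<r<\infty$ and $0<s<3$, the Riesz transforms are bounded on $L^r(\mathbb R^3,(1+|x|)^{-s}dx)$. Their norms do not change when the weight is translated or dilated.

**Proposition 3** *Assume (3.3) and let $\alpha=0$. There are $C_*\ge1$ and $\varepsilon_*>0$, depending only on the data, such that for $\varepsilon<\varepsilon_*$ and $t_*\ge C_*M_0^8$,*
$$E_S(t_*)+\int_{\mathbb R^3}\frac{|w(t_*)|^2}{1+|x|^2}\,dx+\int_{t_*-1}^{t_*}\int_{\Omega^F_u}\frac{|\nabla w|^2}{1+|x|^2}\,dx\,dt\le C_*.\tag{6.1}$$

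*Proof.* I) *The weight.* Let $R\ge\max(1,2\nu,2c_1)$ be a large number, to be fixed in terms of the data. Until then, all constants are independent of $R$. For $0\le t\le t_*$ we set
$$\lambda=R+t_*-t,\qquad q=R^2+2\nu(t_*-t),\qquad b=\lambda^{1/3},\qquad h=q^{3/4}\lambda^{-7/8},$$
$$d(t,x)=\Big(q+\Big|x+\int_t^{t_*}U\Big|^2\Big)^{1/2},\qquad G=\frac{q^{3/4}}{d^2},\qquad\varphi_0(t)=G(t,0).$$
We have $q\ge2\nu\lambda$, and $q/\lambda$ is non-decreasing in $t$. By (3.3), $d(t,0)\approx\lambda$. Writing $h=(q/\lambda)^{3/4}\lambda^{-1/8}$, we obtain
$$h\approx\varphi_0\lambda^{9/8},\qquad h\text{ is non-decreasing},\qquad\int_0^t\frac h\lambda\le8h(t).\tag{6.2}$$
With $s=q/d^2$, a direct computation gives
$$(\partial_t+U\cdot\nabla+\nu\Delta)G=-\frac{\nu G}q\Big(8s^2-4s+\frac32\Big)\le0.\tag{6.3}$$

We flatten $G$ near the cable. Let $\chi\in C_c^\infty(B_4)$ satisfy $0\le\chi\le1$ and $\chi=1$ on $B_3$, and put
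$$\varphi=G+\chi(x/b)(\varphi_0-G).$$
For large $R$ we have $d\approx\lambda$ and $G\approx\varphi_0$ in $B_{15b}$. Hence $\varphi\approx G$ everywhere. Since $d\ge q^{1/2}\gtrsim b$, differentiation gives
$$|\nabla\varphi|\lesssim\frac Gd,\qquad|\nabla^2\varphi|+|\nabla^3\varphi|+|\nabla\partial_t\varphi|\lesssim\frac G{bd},\qquad|\partial_t\varphi|\lesssim\frac{\varphi_0}\lambda\ \text{ in }B_{4b}.\tag{6.4}$$

Let $E$ be the energy of Lemma 4 for this weight. We shall prove $E\le h$ by continuity. In steps II to V we work on an interval $[0,t_1]\subset[0,t_*]$ on which $E\le h$.

II) *The terms near the cable.* By (6.2), $E_S\lesssim\lambda^{9/8}$, and so $\max|u|\lesssim\lambda^{9/32}$. Since $9/32<1/3$, the radius $b/2$ is large if $R$ is large. Thus (5.5) holds. We set
$$\Theta=\mathcal D[\varphi]+h/\lambda,\qquad K=\|w\|_{L^2(B_{4b})}.$$
Outside $B_b$ we have $\ell=0$ and $\sigma=1$. Also $|\nabla G^{1/2}|^2\lesssim G/\lambda$. The Sobolev inequality in the exterior of a ball, whose constant is independent of the radius, gives
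$$\|G^{1/2}w\|^2_{L^2(|x|>b)}\lesssim h\le\lambda\Theta,\qquad\|G^{1/2}w\|^2_{L^6(|x|>b)}\lesssim\Theta.\tag{6.5}$$
In particular, the integral of $\varphi_0|w|^2$ over $B_{4b}+10be_2$ is $\lesssim b^2\Theta$. We transfer this bound to $B_{4b}$ by integrating $\partial_2w$. Then we use the Sobolev inequality in the two convex components of $B_b\cap\Pi$. The result is
$$\varphi_0K^2\lesssim b^2\Theta,\qquad\varphi_0N_b^2\le C_1\Theta.\tag{6.6}$$

So far no constant depends on the choice of $\ell$. We now fix $\ell$ and $\varepsilon_*$ by Lemma 3, with $\delta=1/(100C_1)$. From $E\le h$ we then also get
$$\varphi_0K^2\lesssim h,\qquad K\lesssim\lambda^{9/16}.\tag{6.7}$$

We have $|\dot\varphi_0|\lesssim\varphi_0/\lambda$ and $P/\lambda\lesssim P^{1/2}$. By (5.2), $\|\dot u\|^2\lesssim1+b^{2\eta}N_b^2$. By (6.3) and (6.4), the third term on the right of (5.5) is at most $C\varphi_0(1+K^2)/\lambda$. Therefore
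$$\dot E+\mathcal D[\varphi]\le\Big(\frac1{100}+C\lambda^{-1/3}\Big)\Theta+C\varphi_0(1+P^{1/2})+\mathcal F,\tag{6.8}$$
where $\mathcal F=\int(\frac12|w|^2\overline w+pw)\cdot\nabla\varphi$. Its integrand vanishes for $|x|<3b$.

III) *The pressure.* For $|x|>2b$ we define
$$k(t,x,\xi)=\operatorname{curl}_\xi\Big(\chi(2\xi/b)\int_0^1\frac{x-s\xi}{4\pi|x-s\xi|^3}\times\xi\ s\,ds\Big).$$
As a function of $\xi$, this field is divergence-free and supported in $B_{2b}$. By Poincaré's formula for a vector potential, it equals $(x-\xi)/(4\pi|x-\xi|^3)$ in $B_b$. It is harmonic in $x$. For $|x|\ge3b$,
$$|\nabla_x^jk|\lesssim|x|^{-2-j},\qquad|\partial_tk|+|\nabla_\xi k|+|\Delta_\xi k|\lesssim b^{-1}|x|^{-2}.$$
Set $\pi(t,x)=\int w(t,\xi)\cdot k(t,x,\xi)\,d\xi$. Since $g$ is supported in $B_b$, testing (4.2) with $k$ gives
$$\Delta^{-1}\operatorname{div}g\,(x)=\langle g,k\rangle=\partial_t\pi-\int w\cdot(\partial_tk+V\cdot\nabla_\xi k+\nu\Delta_\xi k)\,d\xi .$$

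Let $p_1=-\Delta^{-1}\partial_i\partial_j(\mathbf 1_{\mathbb R^3\setminus B_{2b}}\overline w_iw_j)$. The rest of the quadratic pressure is $O(K^2|x|^{-3})$ for $|x|\ge3b$. In this region we therefore have $p=p_1+p_2+\partial_t\pi$, where $\pi$ is harmonic and
$$|p_2|\lesssim\frac{b^{1/2}K+b^{-1}K^2}{|x|^{2}},\qquad|\nabla^j\pi|\lesssim\frac{b^{3/2-j}K}{|x|^{2}}\quad(j=0,1,2).\tag{6.9}$$

Put $Q=|p_1|+|\overline w||w|$. We use the weighted bound for the Riesz transforms with $r=6/5$ and the weight $G^{6/5}$. Since $G$ varies by a bounded factor on unit balls, the mollifier only changes the constants. Interpolation in (6.5) gives
$$\|GQ\|_{L^{6/5}(|x|>3b)}\lesssim\|G^{1/2}w\|^2_{L^{12/5}(|x|>b)}\lesssim h^{3/4}\Theta^{1/4}\le h^{1/2}\lambda^{1/4}\Theta^{1/2}\le\lambda^{3/4}\Theta.\tag{6.10}$$

We have no uniform bound for $\partial_t\pi$, so we integrate by parts in time. Let $\Psi=\pi\nabla\varphi$, extended by zero in $B_{3b}$. For fixed $\varepsilon$ it belongs to $H^1(0,t_1;H^2)$, and it vanishes near the support of $g$. Equation (4.2) yields
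$$\int\partial_t\pi\ w\cdot\nabla\varphi=\frac d{dt}\int w\cdot\Psi-\int w\cdot(\pi\nabla\partial_t\varphi+V\cdot\nabla\Psi+\nu\Delta\Psi)-\int p\operatorname{div}\Psi.$$
The field $\partial_t\pi\nabla\pi-\pi\nabla\partial_t\pi$ is divergence-free and $O(|x|^{-5})$. It is thus orthogonal to $\nabla(\varphi-\varphi_0)$. It follows that
$$\int\partial_t\pi\operatorname{div}\Psi=\frac12\int\pi\,\partial_t\pi\,\Delta\varphi=\frac14\frac d{dt}\int\pi^2\Delta\varphi+\frac12\int\pi\nabla\pi\cdot\nabla\partial_t\varphi.$$
With $\mathcal B=\int w\cdot\Psi-\frac14\int\pi^2\Delta\varphi$, we conclude that $|\mathcal F-\dot{\mathcal B}|\lesssim T_1+T_2+T_3+T_4$, where
$$\begin{aligned}T_1&=\int Q|w||\nabla\varphi|,&T_2&=\int|w|\big(|p_2||\nabla\varphi|+|\pi||\nabla\partial_t\varphi|+|\nabla\Psi|+|\Delta\Psi|\big),\\T_3&=\int Q|\nabla\Psi|,&T_4&=\int\big(|p_2||\nabla\Psi|+|\pi||\nabla\pi||\nabla\partial_t\varphi|\big).\end{aligned}$$

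IV) *Estimate of the flux.* In this step all integrals are over $|x|>3b$. By (6.4) and (6.9),
$$|\pi||\nabla\partial_t\varphi|+|\nabla\Psi|+|\Delta\Psi|\lesssim b^{1/2}K\,Gd^{-1}|x|^{-2}.$$
At every point, either $d\gtrsim\lambda$ or $|x|\gtrsim\lambda$. Treating the two regions separately, we find
$$\int d^{-4}|x|^{-4}\lesssim\lambda^{-4}b^{-1},\qquad\int d^{-3}|x|^{-4}\lesssim\lambda^{-3}b^{-1},\qquad\big\|d^{-1}|x|^{-2}\big\|_{L^6}\lesssim\lambda^{-1}b^{-3/2}.$$
Since $G\approx\varphi_0\lambda^2d^{-2}$, these inequalities and (6.5) imply
$$A_1:=\int\frac{|w|G}{d|x|^{2}}\lesssim\frac{(h\varphi_0)^{1/2}}{\lambda b^{1/2}},\qquad A_2:=\int\frac G{d|x|^{4}}\lesssim\frac{\varphi_0}{\lambda b}.$$
We now use (6.5)–(6.7), (6.9), (6.10) and the identity $G/d=q^{-3/8}G^{3/2}$:
$$\begin{aligned}
T_1&\lesssim q^{-3/8}h^{1/2}\lambda^{1/4}\,\Theta=\lambda^{-3/16}\,\Theta,\\
T_2&\lesssim(b^{1/2}K+b^{-1}K^2)A_1\lesssim\big(b\lambda^{-1/2}+b^{1/2}\lambda^{-7/16}\big)\Theta,\\
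T_3&\lesssim\lambda^{3/4}\Theta\cdot b^{1/2}K\cdot\lambda^{-1}b^{-3/2}\lesssim\lambda^{-1/48}\,\Theta,\\
T_4&\lesssim(b^{1/2}K+b^{-1}K^2)\,b^{1/2}KA_2\lesssim\big(b^2\lambda^{-1}+b^{1/2}\lambda^{-7/16}\big)\Theta,\\
|\mathcal B|&\lesssim b^{3/2}KA_1+b^2K^2A_2\lesssim\lambda^{-2/3}h.
\end{aligned}$$
Recall that $b=\lambda^{1/3}$ and $\lambda\ge R$. Every coefficient of $\Theta$ above is therefore $O(R^{-1/48})$. For large $R$, inequality (6.8) becomes
$$\frac d{dt}(E-\mathcal B)+\mathcal D[\varphi]\le\frac\Theta{50}+C_2\varphi_0(1+P^{1/2}).\tag{6.11}$$

V) *The source term.* Let $t\le t_1$. By (6.2),
$$\int_0^t\varphi_0\lesssim R^{-1/8}h(t),\qquad\max_{[0,t]}\varphi_0P^{1/2}\lesssim R^{-9/16}h(t).\tag{6.12}$$
If $t\ge3$, we apply Lemma 5 with $n=\lfloor t\rfloor-1$, $\omega_k=\varphi_0(k)$ and $\mathcal N=C_1\Theta/\varphi_0$. On $[k-1,k+2]$ we use the radius $b(k+2)$. The hypotheses hold for large $R$ by step II. On the intervals $[0,1]$ and $[n,t]$, we use (6.12). With $\delta$ small enough in Lemma 5, we obtain
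$$C_2\int_0^t\varphi_0(1+P^{1/2})\le\frac1{200}\int_0^t\Theta+CR^{-1/8}h(t).$$
If $t<3$, this follows from (6.12) alone.

We integrate (6.11) and use $\int_0^t\Theta\le\int_0^t\mathcal D[\varphi]+8h(t)$. This gives
$$E(t)+\frac12\int_0^t\mathcal D[\varphi]\le E(0)+\Big(\frac15+CR^{-1/8}\Big)h(t).\tag{6.13}$$
We fix $R$ so large that the last bracket is at most $1/4$.

VI) *Conclusion.* We have $G\le q^{-1/4}\lesssim h\lambda^{-1/8}$. Hence $E(0)\lesssim M_0\,t_*^{-1/8}h(0)$. If $t_*\ge C_*M_0^8$ with $C_*$ large, then $E(0)\le h(0)/4$.

By (6.13), the inequality $E\le h$ on $[0,t_1]$ now implies $E\le h/2$ there. By continuity, (6.13) holds up to $t_*$. On $[t_*-1,t_*]$ the function $h$ is bounded and $\varphi\gtrsim(1+|x|^2)^{-1}$, since $R$ is fixed. This proves (6.1), after increasing $C_*$. □

## 7 Existence of bounded, periodic and steady motions

It remains to let $\varepsilon$ tend to zero. Test functions supported in the fluid do not detect potential flows. The next lemma shows that the constraint $v_1=0$ in the cable excludes such flows.

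**Lemma 6** *Let $u\in H^1_0(I)^2$ and $z\in W_u$. If $z_1=0$ in $\Omega^S_u$ and $\operatorname{curl}z=0$ in $\Omega^F_u$, then $z=0$ in $\Omega^F_u$.*

*Proof.* The field $z$ is harmonic in $\Omega^F_u$. Since $\partial_1z_1=-\partial_2z_2-\partial_3z_3$, we have $\nabla z_1\in L^2(\mathbb R^3)$. Together with $z_1\in L^6(\Pi)$, this gives $z_1\in L^6(\mathbb R^3)$.

Consider a ball of small radius $4s$ centered in $\Omega^S_u$. It meets the cross section through its center in a plane set of area $\gtrsim s^2$, on which the trace of $z_1$ vanishes. The trace and Poincaré inequalities give $\int|z_1|^2\lesssim s^2\int|\nabla z_1|^2$ on this ball. Let $r$ be the distance to $\Omega^S_u$. A covering with bounded overlap yields
$$\int_{r<2s}|z_1|^2\lesssim s^2\int_{r<4s}|\nabla z_1|^2.$$

We test $\Delta z_1=0$ with $\theta_sz_1$, where $\theta_s=\min(1,(r/s-1)_+)$. There is no contribution from infinity, because $z_1\in L^6$ and $\nabla z_1\in L^2$. We obtain
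$$\int\theta_s|\nabla z_1|^2\lesssim\int_{r<4s}|\nabla z_1|^2.$$
The right side tends to zero with $s$, since $\partial\Omega^S_u$ has measure zero. Thus $z_1=0$.

Then $\partial_1z=\nabla z_1=0$ in $\Omega^F_u$, and $z\in L^6(\Pi)$ forces $z=0$ in $\Pi$. By analyticity, $z=0$ in the connected set $\Omega^F_u$. □

**Lemma 7** *Let $u_*\in H^1_0(I)^2$, let $A\subset\Omega^F_{u_*}$ be compact, and let $\delta>0$. There are $\gamma>0$, a constant $C'$ and finitely many divergence-free $\Phi_i\in C_c^\infty(\Omega^F_{u_*})^3$ with the following property.*

*For $j=1,2$, let $0<\varepsilon^j<\gamma$, let $u^j\in H^1_0(I)^2$ satisfy $\max|u^j-u_*|<\gamma$, and let $w^j\in W_{u^j}$. Set $n^j=|w^j|_{u^j}+\|w^j_1\|_{L^2(\Omega^S_{u^j})}/\varepsilon^j$. Then*
$$\|w^1-w^2\|_{L^2(A)}\le\delta(n^1+n^2)+C'\sum_i\Big|\int(w^1-w^2)\cdot\Phi_i\Big|.$$

*Proof.* Take a sequence $(\Phi_i)$ of divergence-free test fields in $\Omega^F_{u_*}$ which is $L^2$-dense among them. Suppose that, for every $l$, the assertion fails with $\gamma=1/l$, $C'=l$ and $\Phi_1,\dots,\Phi_l$. We normalize the counterexamples by $n^1+n^2=1$.

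By Lemma 1, the differences $w^1-w^2$ are bounded in $L^2_{loc}(\mathbb R^3)$. A subsequence converges weakly to some $z\in W_{u_*}$. By Rellich's theorem, the convergence is strong on compact subsets of $\Omega^F_{u_*}$, so $\|z\|_{L^2(A)}\ge\delta$. On the other hand, $z_1=0$ in $\Omega^S_{u_*}$, and $z$ is orthogonal to all the $\Phi_i$, so it is curl-free in $\Omega^F_{u_*}$. This contradicts Lemma 6. □

**Proposition 4** *Let $(u_\varepsilon,w_\varepsilon)$ be solutions given by Proposition 1, with the same initial state or the same period, and let $\varepsilon\to0$. Suppose that on every bounded time interval $J$, $N_\infty$ is bounded in $L^2(J)$ and $u_\varepsilon$ is bounded in $L^2(J;H^2_0)\cap H^1(J;L^2)$. Then a subsequence converges weakly to a weak solution.*

*Proof.* I) The displacements are bounded in $C(J;H^1_0)$. Along a subsequence they converge to some $u$, uniformly and in $L^4(J;H_0^1)$. By Lemma 1, we may assume that $w_\varepsilon\rightharpoonup w$ in $L^2(J\times B_r)$ for all $J$ and $r$.

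Let $\mathcal Q^F$ and $\mathcal Q^S$ be the space-time regions occupied by the fluid and the cable for the displacement $u$. Every compact subset of either region lies in the corresponding region for $u_\varepsilon$ when $\varepsilon$ is small. Their common boundary has measure zero. Hence $\sigma\partial_1w_\varepsilon\rightharpoonup\mathbf 1_{\mathcal Q^F}\partial_1w$ in $L^2(J\times\mathbb R^3)$. Condition a) follows by lower semicontinuity, and b) follows from the bounds on the penalty terms.

II) Let $J\times A\subset\mathcal Q^F$ be compact and let $\delta>0$. For $t_0\in J$, we apply Lemma 7 with $u_*=u(t_0)$. On some interval around $t_0$, and for small $\varepsilon$, we have $|u_\varepsilon-u_*|<\gamma$ and the supports of the $\Phi_i$ avoid the cables. By (4.1), the functions $\int w_\varepsilon\cdot\Phi_i$ are bounded in $W^{1,1}$ on this interval. They therefore converge strongly in $L^2$.

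We partition $J$ into finitely many pieces, each contained in such an interval. Since $n^j\lesssim N_\infty$, Lemma 7 gives
$$\limsup_{\varepsilon,\varepsilon'\to0}\|w_\varepsilon-w_{\varepsilon'}\|_{L^2(J\times A)}\lesssim\delta\sup_\varepsilon\|N_\infty\|_{L^2(J)}.$$
Thus $w_\varepsilon\to w$ strongly in $L^2$ on compact subsets of $\mathcal Q^F$.

Thin layers along the lateral surface carry uniformly small $L^2$ norm by (5.1). The same holds for thin layers beyond the ends, by the bound in $L^6(\Pi)$. The convergence is therefore strong on bounded subsets of $\mathcal Q^F$.

In the same way, $w_{\varepsilon,1}\to0$ in $L^2$ on bounded subsets of $\mathcal Q^S$. Here we use the penalty term on $\Omega_u^S\cap\Omega^S_{u_\varepsilon}$ and (5.1) on $\Omega_u^S\setminus\Omega^S_{u_\varepsilon}$.

III) Let $(\Phi,\psi)$ be admissible for $u$. For small $\varepsilon$ we have $\Lambda(\Phi,\psi)=0$. We integrate (4.1) in time and move the derivatives onto the test functions as in (3.4). By (5.3), the mollification may be dropped in the limit.

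The convective term converges on $\mathcal Q^F$ by step II. On $\mathcal Q^S$ its integrand is $w_{\varepsilon,1}\,w_\varepsilon\cdot\psi'$, whose integral tends to zero, as required. The other terms converge by step I. This proves (3.4). □

**Theorem 1** *Assume (3.2) and suppose that the wind is persistent. There is a constant $C_*$, depending only on the data, with the following property. For every initial state there is a weak solution of (3.1) on $[0,\infty[$ such that*
$$u\in L^\infty(0,\infty;H^2_0),\qquad\dot u\in L^\infty(0,\infty;L^2),$$
*and, for almost every $t\ge C_*M_0^8$,*
$$\frac\mu2\|\dot u(t)\|^2+P(u(t))+\int_{\mathbb R^3}\frac{|v(t)-U(t)|^2}{1+|x|^2}\,dx+\int_{t-1}^{t}\int_{\Omega^F_{u(s)}}\frac{|\nabla v|^2}{1+|x|^2}\,dx\,ds\le C_*.$$
*In particular, the displacement and the slope of the cable are eventually bounded by a constant independent of the initial state.*

*Proof.* We apply Lemma 4 with $\varphi=1$, and Lemma 3 with $b=\infty$ and $\delta$ small. For small $\varepsilon$, the penalized solutions satisfy
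$$\dot E+\tfrac12\mathcal D[1]\le C\big(1+P(u)^{1/2}\big).\tag{7.1}$$
By Gronwall's lemma, $E$ and $\int\mathcal D[1]\,dt$ are bounded on finite intervals, uniformly in $\varepsilon$. Proposition 4 gives a weak solution. These bounds and (6.1) pass to the limit by weak lower semicontinuity. □

**Theorem 2** *Assume (3.2). If $U$ and $f$ are $T$-periodic, for any $T>0$, then (3.1) has a $T$-periodic weak solution. If they do not depend on time, then (3.1) has a steady weak solution.*

*Proof.* We take the periodic or steady solutions of Proposition 1, with $T=1$ in the steady case. Inequality (7.1) holds for them too. Denote the mean over a period by $\langle\cdot\rangle$, and let
$$\mathcal M=\limsup_{n\to\infty}\frac1n\sum_{k=0}^nP_k^{1/2}.$$
For fixed $\varepsilon$ the sequence $(P_k)$ is bounded, so $\mathcal M$ is finite.

By (7.1), $\langle N_\infty^2\rangle\lesssim1+\langle P^{1/2}\rangle\le1+\mathcal M$. Lemma 5 with $\omega_k=1$ gives $\mathcal M\le\delta\langle N_\infty^2\rangle+C_\delta$. Both quantities are therefore bounded uniformly in $\varepsilon$.

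The sum of any $\lceil T\rceil$ consecutive terms $P_k^{1/2}$ is at least $(\int_0^TP\,dt)^{1/2}$. Hence $\int_0^TP\,dt$ is uniformly bounded. By (5.6), so is $\|\dot u\|_{L^2(]0,T[\times I)}$. We conclude by Proposition 4. A limit of steady solutions is steady. □

**Remark.** The steady solution satisfies $v=0$ exactly on $\Gamma_u$. This is the property asked for in [16], obtained here for the Navier-Stokes equations and an extensible cable. Earlier steady results for deformable bodies, by Grandmont [12] and by Galdi and Kyed [11], assume small data. So does the closest one, by Bianca, Bocchi and Gazzola [2], for a beam with translating sections in a wind tunnel.

**Remark.** Bonheure and Galdi [3] found periodic weak solutions for arbitrary periodic streams past a *rigid* body on springs; see [4] for rotations. They combine Hopf's lifting with a displacement multiplier which they attribute to Haraux. Section 5 uses the same two tools, with estimates that allow unbounded deformations. The periodic solutions for deformable walls in [6], [14] and [15] require restrictions on the size of the data.

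**Remark.** Attracting sets without structural damping are known for plates coupled to a linear potential flow [7] or to a linearized viscous flow [8], in fixed domains. We know of no earlier absorbing estimate for a deformable body in a Navier-Stokes stream of arbitrary strength.

**Remark.** Several other devices are borrowed. The penalization is of the type studied in [1]. Weights which decay like $|x|^{-2}$, and the $L^{6/5}$ estimate of the pressure, come from Fernández-Dalgo and Lemarié-Rieusset [9]. Testing the local energy with an approximate backward heat kernel is familiar from [5]. The separation of a harmonic pressure which is only a time derivative is due to Wolf [18].

**Remark.** Theorem 1 concerns the solutions constructed above; uniqueness is not claimed. We do not treat the linear beam $\kappa=0$ of [16], a wind with a component along the span, or torsion of the sections.

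## Conclusions

In this model, stretching and fluid viscosity are enough to limit the oscillations caused by a persistent cross wind. Whatever the strength of the wind, every initial state admits a global motion whose eventual amplitude is bounded in terms of the data alone.

The stretching term dominates the fluid forces at large displacement. The wind itself carries away the energy left in the wake, so that a local bound holds without any uniform bound on the total energy.
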